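# An approximation scheme for multi-item lot-sizing with joint set-up costs and constant batch size

Claude

*Autonomous unpublished manuscript*

**Abstract** We study multi-item lot-sizing in which the items share batches of constant size, each batch has a set-up cost, and the number of batches per period may be bounded. When the storage costs are nonspeculative and rank the items in the same order in every period, a compact linear program is known to solve the problem. Without the ranking the problem is strongly NP-hard, and the best polynomial-time guarantee has been a factor 2. We show that nonspeculative costs alone suffice for a polynomial-time approximation scheme. For each fixed $\varepsilon>0$ we construct a linear program of polynomial size whose value is within a factor $1\pm\varepsilon$ of the optimum. We round its solution deterministically to a production plan that respects all capacities and costs at most $1+\varepsilon$ times the optimum. The result extends to backlogging with arbitrary nonspeculative costs. It also extends to batch sizes that vary within a fixed ratio, provided the bounds on the numbers of batches are polynomial. The main step is to prove that the integer plans on an interval of periods form an approximately convex set.

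**Keywords** Multi-item lot-sizing · Joint set-up cost · Backlogging · Approximation scheme · Extended formulation

## 1 Introduction

This paper deals with several items that are produced together, in batches of a fixed size, over a finite number of periods. A batch may hold any combination of the items, and it costs the same whether or not it is full. The number of batches in a period may be limited. One may equally think of identical trucks carrying mixed loads. The task is to meet all demands at the least total set-up and storage cost.

The difficulty of the problem depends on the storage costs. Let $h^i_t$ be the unit storage cost of item $i$ in period $t$, after the usual normalization that removes the production costs. Two conditions have been considered:

(i) *Nonspeculative* costs: $h^i_t\ge 0$ for all $i,t$.

(ii) *Dominance*: for some numbering of the items, $h^i_t\ge h^{i+1}_t$ for all $i,t$.

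Anily, Tzur and Wolsey [3] proved that under (i) and (ii) the problem is solved by a linear program of polynomial size. Levi, Lodi and Sviridenko [14] proved that under (i) alone it is strongly NP-hard, and they gave a 2-approximation algorithm. This leaves the question of how much is really lost when dominance fails.

We show that the loss can be made arbitrarily small. Under (i) alone, and for every fixed $\varepsilon>0$, a linear program of polynomial size determines the optimal value within a factor $1\pm\varepsilon$. A feasible solution of cost at most $1+\varepsilon$ times the optimum can be found in polynomial time. Strong NP-hardness excludes a fully polynomial scheme unless P = NP, so this settles the approximability of the problem. The same result holds with backlogging, for arbitrary nonnegative storage and backlogging costs. The backlogging result of [3] requires unlimited batch size and costs that are time-invariant and proportional, and we know of no earlier constant factor for the general case.

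For a single item the situation is well understood. Florian and Klein [12] solved the problem with constant capacity, Pochet and Wolsey [17] allowed several batches per period, and Van Vyve [19] treated bounded numbers of batches together with backlogging. With time-varying capacities the single-item problem is NP-hard, and van Hoesel and Wagelmans [18] gave a fully polynomial approximation scheme.

For several items, exact algorithms and approximation schemes have needed further assumptions. The dynamic program of Anily and Tzur [2] is polynomial for a fixed number of items with stationary costs. Even et al. [10] use a dominance condition, and Paul and Williamson [16] use a Monge condition. The guarantees of Federgruen, Meissner and Tzur [11] for progressive interval heuristics rest on uniform bounds on the model parameters. For general nonspeculative costs, the best published factors known to us are 2 for constant capacity [14] and 10 for arbitrary time-varying capacities, due to Li [15]. Our scheme covers time-varying capacities whose ratio is bounded by a constant, but not arbitrary ones.

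The linear program imposes one disjunction on each interval of periods. In this it follows the approximate extended formulations of Van Vyve and Wolsey [20] and Bienstock [6]. It supplies a convex combination of integer plans on every interval. The difficulty is that plans chosen separately on different intervals compete for capacity, possibly far away in time. Our main tool replaces each combination by a *single* integer plan that has nearly the same cost and makes nearly the same claims on capacity.

Several standard ideas enter the proof. These are the decomposition of the difference of two solutions into paths, as in the analysis of local search [13], the shifting technique [4], pipage rounding [1], and the reduction of feasibility to covering conditions on intervals, as in [15].

Section 2 formulates the problem and the linear program. Section 3 proves the approximate convexity theorem, and Sect. 4 derives the approximation scheme. Section 5 treats backlogging and varying batch sizes. We close with remarks on the limits of the result.

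## 2 The joint set-up problem without dominance

There are $m$ items and $T$ periods. The data are nonnegative and rational:

- $d^i_t$ is the demand for item $i$ in period $t$, and $h^i_t$ is its unit storage cost;
- $C>0$ is the batch size, and $q_t$ is the cost of a batch in period $t$;
- $v_t$ is an integer bound, given in binary, on the number of batches in period $t$.

With production variables $x^i_t$, stocks $s^i_t$ and batch numbers $y_t$, the problem, called $FAM$ in [3], is

$$\min\ \sum_{i,t}h^i_ts^i_t+\sum_t q_ty_t \tag{1}$$
$$s^i_{t-1}+x^i_t=d^i_t+s^i_t\quad\text{for all } i,t \tag{2}$$
$$\sum_i x^i_t\le Cy_t\quad\text{for all } t \tag{3}$$
$$s^i_0=0\ \text{ for all } i,\qquad x,s\ge0,\qquad y\le v,\qquad y\in\mathbb Z^T_+. \tag{4}$$

Feasibility can be tested by linear programming, and we assume it throughout.

### 2.1 A formulation on a line

We work with a more general problem, denoted $LINE$. It has *sites* $1,\dots,n$ and a set $D$ of *demands*. Site $t$ has a free capacity $u_t\ge0$. Each site $t$ in a given set $B$ also has one optional batch, of size $C_t$ and cost $q_t\ge0$. Demand $j$ has an amount $d_j>0$ and a unit cost $c_{tj}\in[0,\infty]$ at site $t$. An infinite cost means that $x_{tj}=0$. The problem is

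$$\min\ \operatorname{cost}(x,y)=\sum_{t,j}c_{tj}x_{tj}+\sum_{t\in B} q_ty_t \tag{5}$$
$$\sum_t x_{tj}=d_j\quad\text{for all } j \tag{6}$$
$$\sum_j x_{tj}\le u_t+C_ty_t\quad\text{for all } t \tag{7}$$
$$x\ge0,\qquad y\in\{0,1\}^B, \tag{8}$$

where terms in $y_t$ are zero for $t\notin B$. We require that $1/\rho\le C_t\le1$ for a constant $\rho$, and that the costs are *unimodal*:

$$c_{tj}\le\max\{c_{aj},c_{bj}\}\quad\text{whenever } a\le t\le b. \tag{9}$$

No relation is assumed between the costs of different demands.

A *fractional solution* satisfies (6) and (7) with $x\ge0$ and $y\in[0,1]^B$. An *interval* is a set of consecutive sites, and $[a,b]$ is the interval with ends $a$ and $b$, in either order. For a vector $w$ indexed by sites we write $w(I)=\sum_{t\in I}w_t$. We also put $\operatorname{cap}_y(I)=\sum_{t\in I}(u_t+C_ty_t)$.

Large bounds $v_t$ are removed by a proximity argument in the manner of [8].

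**Lemma 1** *An instance of $FAM$ can be transformed in polynomial time into an instance of $LINE$ with $\rho=1$ and a constant $z_0\ge0$, such that the optimal value of $FAM$ exceeds that of $LINE$ by $z_0$. A solution of $LINE$ of cost $z$ gives a solution of $FAM$ of cost at most $z+z_0$.*

*Proof* Scale so that $C=1$, and use the facility location form of (1)–(4). It has a demand $j=(i,l)$ for each $d^i_l>0$, with $c_{tj}=h^i_t+\dots+h^i_{l-1}$ for $t\le l$ and $c_{tj}=\infty$ for $t>l$. These costs are unimodal.

Write $X_t=\sum_jx_{tj}$. Let $\bar x$ be optimal for the linear relaxation, with $\bar y_t=\bar X_t$. Among the optimal solutions of the mixed integer problem choose $x^*$, with $y^*_t=\lceil X^*_t\rceil$, so that $\|X^*-\bar X\|_1$ is least. Decompose $x^*-\bar x$ conformally into cycles and paths. Each path joins a period with $X^*_t>\bar X_t$ to a period with $X^*_{t'}<\bar X_{t'}$.

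Suppose that the paths joining some pair $t,t'$ carry at least one unit, and let $\Delta$ be a part of them carrying exactly one unit. Then $\bar x+\Delta$ is feasible for the relaxation. Also $x^*-\Delta$ is feasible once one batch is moved from $t$ to $t'$. The two changes in cost are opposite, so $x^*-\Delta$ is optimal. This contradicts the choice of $x^*$. Hence $|y^*_t-\lceil\bar X_t\rceil|\le T$ for all $t$.

Put $u_t=\max\{0,\lceil\bar X_t\rceil-T\}$ and $z_0=\sum_tq_tu_t$. Replace period $t$ by a site of free capacity $u_t$, followed by $\min\{v_t,\lceil\bar X_t\rceil+T\}-u_t$ sites that each have one optional batch and no free capacity. All these sites inherit the costs of period $t$. There are at most $T(2T+1)$ sites, and (9) still holds. □

From now on $z^*$ is the optimal value of a given instance of $LINE$, and $\varepsilon\le1/5$ is the reciprocal of an integer. The rounding will need a fractional solution that leaves room in every batch. We obtain one by opening some batches in advance.

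**Lemma 2** *Let $(x^\circ,y^\circ)$ be a fractional solution that minimizes*
$$\operatorname{cost}(x,y)+\frac1\varepsilon\sum_{t\in B}q_t(y_t-1+\varepsilon)^+,$$
*and let $P=\{t:y^\circ_t>1-\varepsilon\}$. Then $\operatorname{cost}(x^\circ,y^\circ)\le2z^*$, and some solution of cost at most $(1+3\varepsilon)z^*$ opens every batch in $P$.*

*Proof* Take an optimal solution, and let $S^*$ be its set of open batches. At $(x^\circ,y^\circ)$, the derivative of the objective in the direction of this solution is nonnegative. The derivative of $(y_t-1+\varepsilon)^+$ is at most $\varepsilon$ for $t\in S^*$, at most $-(1-\varepsilon)$ for $t\in P\setminus S^*$, and zero otherwise. Therefore
$$\operatorname{cost}(x^\circ,y^\circ)+\frac{1-\varepsilon}{\varepsilon}\,q(P\setminus S^*)\le z^*+q(S^*)\le2z^*.$$
This gives the first claim, and also $q(P\setminus S^*)\le3\varepsilon z^*$. □

We pay for the batches in $P$, add their sizes to the free capacities, and remove them from $B$. Call the result the *residual instance*. In it, $(x^\circ,y^\circ)$ is a fractional solution with

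$$y^\circ_t\le1-\varepsilon\ \text{ for all } t\in B,\qquad \operatorname{cost}(x^\circ,y^\circ)\le2z^*. \tag{10}$$

### 2.2 Windows and rounding

A *piece* is an amount of one demand $j$ together with an interval $W$, its *window*. Its *price* is the amount times $\max_{t\in W}c_{tj}$. By (9), the maximum is attained at an end of $W$.

**Observation 1** *Let nonnegative site capacities and a finite set of pieces be given. Suppose that, for every interval $I$, the pieces with windows contained in $I$ have total amount at most the capacity of $I$. Then all pieces can be served, at a cost no greater than their total price.*

This is Hall's condition for transportation problems. It suffices to check intervals because a union of windows splits into disjoint maximal intervals, and each of those windows lies in one of them.

**Observation 2** *Given $y\in[0,1]^B$, one can find in polynomial time a vector $y'\in\{0,1\}^B$ that agrees with $y$ on its integer entries and satisfies $qy'\le qy$ and $\operatorname{cap}_{y'}(I)\ge\operatorname{cap}_y(I)-2$ for all intervals $I$.*

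To see this, scan the sites from left to right. Whenever two scanned entries are fractional, change them until one is an integer, keeping $\sum_t C_ty_t$ fixed and not increasing $qy$. Round the last fractional entry down. The capacity of an initial interval is unchanged until the scan leaves it, and after that at most one of its entries changes. So it changes by at most 1, and the capacity of any interval changes by at most 2.

### 2.3 Local plans and the linear program

For each demand $j$ fix a *home* site $\tau_j$ that minimizes $c_{tj}$. For an interval $Q$, let $D_Q=\{j:\tau_j\in Q\}$. A *$Q$-plan* $p=(x,y)$ consists of values $x_{tj}\ge0$, for $j\in D_Q$ and all sites $t$, and of $y\in[0,1]^{B\cap Q}$, such that

$$\sum_{t=1}^n x_{tj}=d_j\quad(j\in D_Q),\qquad \sum_{j\in D_Q}x_{tj}\le u_t+C_ty_t\quad(t\in Q).$$

Thus a plan may use sites outside $Q$ without regard to their capacity. Its cost is (5), restricted to its variables. It is *integer* if $y$ is integer. Its *trace* is the vector $g\in\mathbb R^n$ given by

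$$g_t=\sum_{j\in D_Q}x_{tj}-u_t-C_ty_t\quad(t\in Q),\qquad g_t=\sum_{j\in D_Q}x_{tj}\quad(t\notin Q).$$

The trace records the capacity claimed outside $Q$ and, with a negative sign, the capacity left idle inside $Q$. Cost and trace are affine functions of the plan. Every fractional solution restricts to a $Q$-plan.

**Observation 3** *Partition the sites into intervals $Q$, and let $g_Q$ be the traces of the restrictions of one fractional solution. Then $\sum_{Q:\,Q\cap I\ne\emptyset}g_Q(I)\le0$ for every interval $I$.*

Indeed, $\sum_Qg_Q\le0$ by (7), and the omitted terms are nonnegative.

For an integer $k$, let $X^{\le k}_Q$ be the set of integer $Q$-plans with $y(Q)\le k$. Let $X^{>k}_Q$ be the set of all $Q$-plans with $y(Q)\ge k+1$. The linear program $LP_k$ minimizes the cost over the fractional solutions of the residual instance whose restrictions $p_Q$ satisfy

$$p_Q\in\operatorname{conv}\big(X^{\le k}_Q\cup X^{>k}_Q\big)\quad\text{for every interval } Q. \tag{11}$$

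For fixed $k$, each set in (11) is the convex hull of $O(n^k)$ polytopes. The formulation of Balas [5] for a union of polytopes therefore writes $LP_k$ with $O(n^{k+3}|D|)$ variables and constraints. Every integer solution satisfies (11). By Lemma 2, the optimal value $z_k$ of $LP_k$ thus satisfies

$$q(P)+z_k\le(1+3\varepsilon)z^*. \tag{12}$$

## 3 Approximate convexity of the integer plans

We first record a standard uniform deviation bound. For a vector $V$ indexed by intervals, let
$$\|V\|=\max_I\Big|\sum_{J\subseteq I}V_J\Big|.$$
A vector indexed by sites is regarded as being indexed by the intervals of one site.

**Lemma 3** *For every $\alpha>0$ there is a number $M_0(\alpha)$, independent of $n$, with the following property. Let $M\ge M_0(\alpha)$, and let $V_1,\dots,V_M$ be independent random vectors with mean zero and $\|V_i\|_1\le K$. Then*
$$\Pr\Big[\big\|\textstyle\sum_iV_i\big\|>\alpha KM\Big]\le e^{-\alpha^2M/8}.$$

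*Proof* The three inequalities used here can be found in [7]. By symmetrization, $\mathbb E\|\sum V_i\|\le2\,\mathbb E\|\sum\sigma_iV_i\|$, where the $\sigma_i$ are independent random signs. The expectation over the signs is convex in $(V_1,\dots,V_M)$. It is therefore largest when each $V_i$ is $\pm K$ times the unit vector of some interval $J_i$.

As $I$ varies, the set $\{i:J_i\subseteq I\}$ takes at most $(M+1)^2$ values. The maximal inequality for sums of random signs gives
$$\mathbb E\big\|\textstyle\sum_iV_i\big\|\le2K\sqrt{2M\ln\big(2(M+1)^2\big)}.$$
For large $M$ this is at most $\alpha KM/2$. Changing one $V_i$ changes the norm by at most $2K$, so the bounded differences inequality gives the result. □

It is convenient to view a $Q$-plan as a flow. The nodes are the sites $t\in Q$, with supplies $u_t$, the demands $j\in D_Q$, with requirements $d_j$, and a root that balances the total. There are four kinds of arcs:

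- a *service arc* from $t\in Q$ to $j$, carrying $x_{tj}$;
- a *batch arc* from the root to $t\in B\cap Q$, carrying $C_ty_t$;
- for each $t\notin Q$, an *outside arc* from the root to $j$, carrying $x_{tj}$;
- an *idle arc* from $t\in Q$ to the root, carrying $-g_t$.

The difference of two plans is a circulation, so it decomposes conformally into simple cycles. A simple cycle contains either no arc at the root or exactly two.

The next lemma is the central step. It replaces the midpoint of two integer plans by an integer plan.

**Lemma 4** *Let $\gamma\le1/2$ be the reciprocal of an integer. There is a number $N_0(\gamma,\rho)$ such that the following holds for all $N\ge N_0$. Let $p,p'$ be integer $Q$-plans, with traces $g,g'$, whose sets $S,S'$ of open batches differ in at most $N$ sites. Then there is an integer $Q$-plan $p''$, with trace $g''$, that opens only batches in $S\cup S'$ and satisfies*
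$$\operatorname{cost}(p'')\le(1+13\gamma)\,\frac{\operatorname{cost}(p)+\operatorname{cost}(p')}2,$$
$$g''(I)\le\frac{g(I)+g'(I)}2+2\gamma N\quad\text{for every interval } I.$$

*Proof* We proceed in four steps: (i) decomposing the difference of the two plans; (ii) constructing a random candidate; (iii) showing that three estimates hold together with positive probability; and (iv) turning such a candidate into a plan.

**(i) The decomposition.** Call the sites of $S\triangle S'$ *flips*, and let $\ell(I)$ be the number of flips in $I$. Let $f,f'$ be the flows of $p,p'$. Decompose $f-f'$ conformally into simple cycles, each with a weight $\lambda>0$.

The *$p$-version* of a cycle is the flow $\lambda$ on those of its arcs where $f>f'$. Its *$p'$-version* is the flow $\lambda$ on its other arcs. Thus $f$ is $\min(f,f')$ plus all the $p$-versions, and $f'$ is $\min(f,f')$ plus all the $p'$-versions.

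The *ends* of a cycle are the sites of its batch arcs. They are flips, and the cycles with end $t$ have total weight $C_t$. We give each cycle a *slot*, consisting of $\lambda$ units of capacity, at each site that it visits.

- At an end, the slot is a share of the batch. Exactly one of the two versions uses it.
- At any other site, both versions send out $\lambda$ units. The slot is then a share of the capacity common to both plans, and we call it *permanent*.

By flow conservation, the common capacity of a site equals the outflow of $\min(f,f')$ plus its permanent slots. Also, both versions of a cycle deliver $\lambda$ units to each demand on it.

A cycle with two ends is called a *chain*. It contains no outside or idle arc. Apart from the root, it has the form
$$t_0,\ j_1,\ t_1,\ \dots,\ j_r,\ t_r,\qquad t_0\in S\setminus S',\quad t_r\in S'\setminus S.$$
We call $(t_{e-1},j_e,t_e)$ its $e$-th *hop*. The $p$-version serves $j_e$ from $t_{e-1}$, and the $p'$-version serves it from $t_e$. The *length* of the chain is $\ell([t_0,t_r])$.

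**(ii) The candidate.** Put $R=\lfloor N^{1/(3/\gamma+3)}\rfloor$, and take $N_0$ so large that $R\ge8\rho/\gamma$. Choose $i$ uniformly from $\{1,\dots,1/\gamma\}$, and set
$$A=R^{3i},\qquad K=AR,\qquad L=AR^2.$$
Note that $AR^3\le N$. A chain is *short* if its length is at most $A$, *long* if its length exceeds $AR^3$, and *medium* otherwise. A given chain is medium with probability at most $\gamma$.

Number the flips from left to right. Cut them into *blocks* of $K$ consecutive flips, using a uniformly random offset; the first and last blocks may be smaller. A flip is a *border flip* if its number differs by less than $A$ from that of a flip in another block. This happens with probability at most $2A/K\le\gamma$.

Each block independently selects $S$ or $S'$ by a fair coin. For a flip $t$, let $\xi_t=1$ if $t$ belongs to the set selected by its block, and let $\xi_t=0$ otherwise.

Split every cycle that has an end into two copies, a *reserved part* and an *ordinary part*, and split its slots accordingly. The reserved part has weight $\lambda$ for a medium chain and weight $\gamma\lambda$ in all other cases. The ordinary part has the remaining weight. Let $\omega_tC_t$ be the total weight of the reserved parts with end $t$. For each flip define
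$$\hat y_t=\begin{cases}1&\text{if }\xi_t=1\text{ or } t\text{ is a border flip},\\ \omega_t&\text{otherwise.}\end{cases}$$
At the other sites let $\hat y_t$ be the value common to $p$ and $p'$.

For every short chain,
$$\xi_{t_0}=1\quad\text{or}\quad\hat y_{t_r}=1. \tag{13}$$
Indeed, if its ends lie in the same block then $\xi_{t_0}+\xi_{t_r}=1$, and otherwise both ends are border flips.

The *fixed flow* is the sum of the following:

- the flow $\min(f,f')$;
- half of each version of every cycle without an end;
- for the reserved part of a cycle with one end, the version that avoids the batch arc;
- for the ordinary part of a cycle with one end $t$, the version that uses the batch arc if $\xi_t=1$, and the other version if $\xi_t=0$.

It remains to serve the demand carried by the chains. Each part of a chain gives one piece of $j_e$ for each hop $e$, of amount equal to the weight of the part. Its window is $\{t_{e-1}\}$ (*as in $p$*), or $\{t_e\}$ (*as in $p'$*), or $[t_{e-1},t_e]$ (*wide*). The choice follows three rules.

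(a) In a reserved part, every hop is wide.

(b) In the ordinary part of a short chain, every hop is as in $p$ if $\xi_{t_0}=1$, and as in $p'$ otherwise.

(c) In the ordinary part of a long chain, put $\mu_e=\max_{e'\le e}\ell([t_0,t_{e'}])$. Let $e_1$ be the first index with $\mu_e>L$, and let $e_2$ be the first with $\mu_e>2L$. Then $1\le e_1\le e_2\le r$. The hops $e_1,\dots,e_2$ form the *stretch*. Let $J$ be the union of their wide windows, which is an interval. Since $[t_0,t_{e_2}]\subseteq[t_0,t_{e_1-1}]\cup J$, we have
$$\ell(J)>L,\qquad t_{e_1-1}\in J,\qquad \ell([t_0,t_{e_1-1}])\le L. \tag{14}$$

The hops before the stretch are as in $p$ if $\xi_{t_0}=1$, and as in $p'$ otherwise. The hops after it are as in $p'$ if $\xi_{t_r}=1$, and as in $p$ otherwise. These hops occupy distinct slots, and they use the slot at an end $t$ only if $\xi_t=1$. They leave the following slots *available* to the stretch: those at $t_{e_1},\dots,t_{e_2-1}$, the one at $t_{e_1-1}$ if $\xi_{t_0}=1$, and the one at $t_{e_2}$ if $\xi_{t_r}=1$.

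If $e_1<e_2$, all hops of the stretch are wide. If $e_1=e_2=e$, take whichever of $t_{e-1},t_e$ is cheaper for $j_e$, with ties going to $t_{e-1}$. The window is this single site if its slot is available, and it is wide otherwise.

**(iii) Three estimates.** *Cost.* Let $\Phi$ be the sum of $q\hat y$, the service cost of the fixed flow and the prices of the pieces. Let $\bar z$ be the average cost of $p$ and $p'$. We compare the two term by term.

For a flip, $\mathbb E\,\omega_t\le2\gamma$, so $\mathbb E\,\hat y_t\le\frac12+3\gamma$. The two versions of a cycle with one end are used in expected proportions $(1\pm\gamma)/2$. The common batches, the common flow and the cycles without ends contribute equally to $\Phi$ and $\bar z$.

Now consider a hop $e$ of a chain, with unit costs $c$ and $c'$ in the two versions. It lies in a stretch of two or more hops only if $\mu_{e-1}$ or $\mu_e$ belongs to $(L,2L]$. These ranges are disjoint for different $i$, so this has probability at most $2\gamma$. The expected fraction of the hop that is reserved or lies in such a stretch is therefore at most $4\gamma$. By (9), this fraction has unit price at most $c+c'$.

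Given $i$, the rest of the hop has unit price $c$ or $c'$, each with probability $1/2$. This is also true of a stretch of one hop, which pays $\min(c,c')$ or $\max(c,c')$ according to a fair coin.

Altogether $\mathbb E\,\Phi\le(1+8\gamma)\bar z$. By Markov's inequality, with probability at least $\gamma/2$,
$$\Phi\le(1+\gamma)(1+8\gamma)\bar z\le(1+13\gamma)\bar z. \tag{15}$$

For the other two estimates we fix $i$ and the offset, so that only the coins are random.

*Trace.* Let $g^{\rm fix}$ be the trace determined by the fixed flow on the outside and idle arcs. Only the cycles with one end contribute to $g^{\rm fix}-(g+g')/2$. Such a cycle, with end $t$, has exactly one outside or idle arc. It contributes a signed unit vector multiplied by
$$\lambda\big((1-\gamma)\xi_t-\tfrac12\big)=\lambda\big(\xi_t-\tfrac12\big)-\gamma\lambda\xi_t.$$
The second terms have total absolute value at most $\gamma N$. Summed within each block, the first terms give independent vectors with mean zero and 1-norm at most $K$. There are at most $M=\lfloor2N/K\rfloor$ blocks, and $M\ge R$. Apply Lemma 3 with $\alpha=\gamma/2$, adding zero vectors if necessary. For large $N$ it shows that
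$$\big\|g^{\rm fix}-(g+g')/2\big\|\le2\gamma N \tag{16}$$
fails with probability at most $e^{-\gamma^2R/32}$.

*Long chains.* For an interval $I$, define
$$E(I)=\sum_{\text{long chains with }J\subseteq I}(1-\gamma)\lambda\,(1-\xi_{t_0}-\xi_{t_r}).$$
We want
$$E(I)\le\frac{\gamma\,\ell(I)}{4\rho}\quad\text{for every interval } I. \tag{17}$$
If $\ell(I)\le L$, then $E(I)=0$ by (14). So fix a run of $\ell>L$ consecutive flips, and consider together all intervals $I$ that contain exactly these flips.

By (14), a chain that contributes to such an $E(I)$ has $t_0$ in the run or among the $L$ nearest flips on either side. The long chains starting at these flips have total weight at most $3\ell$. For each of them, and each of its two ends $t$, give the block of $t$ the unit vector of $J$ multiplied by $(1-\gamma)\lambda(\frac12-\xi_t)$, and charge that block $\lambda/2$. Every $E(I)$ under consideration is at most the norm of the sum of all these vectors.

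Each block is charged at most $K/2$, and the total charge is at most $3\ell$. Merge the blocks greedily into groups of charge at most $K$, all but one of which have charge above $K/2$. There are at most $M=\lfloor7\ell/K\rfloor$ groups, and $M\ge R$. Their vectors are independent, with mean zero and 1-norm at most $K$.

Lemma 3 with $\alpha=\gamma/(28\rho)$ now shows, for large $N$, that (17) fails for this run with probability at most $e^{-\alpha^2R/8}$. There are at most $N^2$ runs.

Since $R$ grows as a fixed positive power of $N$, the probability that (16) or (17) fails is below $\gamma/2$ once $N_0$ is large enough. We fix an outcome that satisfies (15)–(17).

**(iv) Feasibility.** Round $\hat y$ to $y''$ by Observation 2. The fixed flow uses the batch of a flip $t$ only when $\xi_t=1$, so it fits within the capacities given by $y''$. We check the condition of Observation 1 for the pieces, against the capacity that remains after deducting the fixed flow, including its idle flow.

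The *excess* of a part on an interval $I\subseteq Q$ is the amount of its pieces with windows inside $I$, less the capacity of those of its slots in $I$ that we count. We use two facts about a sequence of consecutive wide hops, whose first and last slots we call outer and whose other slots we call inner.

- The hops can be matched, within their windows, to the inner slots together with either one of the outer slots.
- If any one hop is omitted, the others can be matched to the inner slots alone.

We always count the permanent slots of the chains, and their slots at ends $t$ with $\hat y_t=1$. By (13), the ordinary part of a short chain has excess at most 0.

Consider the ordinary part of a long chain. Its hops outside the stretch are covered by the slots they occupy. If $J\subseteq I$, counting the available slots shows that its excess is at most $(1-\gamma)\lambda(1-\xi_{t_0}-\xi_{t_r})$. If $J\not\subseteq I$, then either some wide window of the stretch is not inside $I$, or the stretch is a single hop placed on an available slot. In both cases the excess is at most 0. Hence the ordinary parts of all chains have total excess at most $E(I)$.

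*Case $\ell(I)\le A$.* Here $E(I)=0$. The reserved part of a short chain has a counted slot at one end, by (13), so its excess is at most 0. For any other chain, $[t_0,t_r]\not\subseteq I$. Some window of its reserved part is therefore not inside $I$, and again the excess is at most 0. All counted slots exist under $y''$, so the condition holds.

*Case $\ell(I)>A$.* We count in addition the slots of all reserved parts at their ends. All counted slots fit within the capacities given by $\hat y$, after deducting the fixed flow. Passing from $\hat y$ to $y''$ loses at most 2 on $I$.

A reserved part of a chain now has all its slots. Its excess is at most 0, and it is at most $-\gamma\lambda$ if $I$ contains one of its ends, since that slot can be left unused. The reserved part of a cycle with one end also leaves the slot at that end unused. Each cycle has at most two ends, and each flip is an end of cycles of total weight at least $1/\rho$. So the reserved parts have total excess at most $-\gamma\ell(I)/(2\rho)$. By (17), the shortage on $I$ is at most
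$$\frac{\gamma\ell(I)}{4\rho}-\frac{\gamma\ell(I)}{2\rho}+2\le0,$$
because $\ell(I)>R\ge8\rho/\gamma$.

Thus the pieces can be served. Together with the fixed flow, this gives an integer $Q$-plan $p''$ of cost at most $\Phi$. Its outside flow is that of the fixed flow, and its idle capacities are at least those of the fixed flow. Hence $g''\le g^{\rm fix}$, and (15) and (16) complete the proof. □

We now pass from two plans to an arbitrary convex combination.

**Theorem 5** *For every $\beta\in(0,1]$ there are integers $M$ and $k_0$, depending only on $\beta$ and $\rho$, such that the following holds for all $k\ge k_0$. If $\bar p\in\operatorname{conv}(X^{\le k}_Q)$ has trace $\bar g$, then some $p\in X^{\le Mk}_Q$, with trace $g$, satisfies*
$$\operatorname{cost}(p)\le(1+\beta)\operatorname{cost}(\bar p),\qquad g(I)\le\bar g(I)+\beta k\quad\text{for every interval } I. \tag{18}$$

*Proof* Write $\bar p=\sum_a\pi_ap^a$ with $\pi_a>0$ and $p^a\in X^{\le k}_Q$. Keeping the weights, the open batches and the mean fixed, choose the flows $f^a$ so as to minimize $\sum_a\pi_a\|f^a\|_2^2$.

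Suppose that a conformal decomposition of some $f^a-f^b$ contains a cycle with no batch arc, with signed incidence vector $\chi$. For small $\theta>0$, we may replace the two flows by $f^a-\theta\chi/\pi_a$ and $f^b+\theta\chi/\pi_b$. The objective then has derivative $-2\langle f^a-f^b,\chi\rangle<0$ at $\theta=0$, a contradiction.

So every cycle has a batch arc, and therefore at most one outside or idle arc. The cycles have total weight at most $2k$. It follows that $\|g^a-g^b\|_1\le2k$ for all $a,b$, and hence that $\|g^a-\bar g\|_1\le2k$.

Draw $M=2^\nu$ plans independently according to $\pi$. By Lemma 3, for large $M$ their average trace is within $\beta k/2$ of $\bar g$ in the norm $\|\cdot\|$, except with probability at most $e^{-\beta^2M/128}$. By Markov's inequality, their average cost is at most $(1+\beta/3)\operatorname{cost}(\bar p)$ with probability at least $\beta/4$. For a large enough $\nu$, depending only on $\beta$, some sample has both properties.

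Choose $\gamma$ with $(1+13\gamma)^\nu\le1+\beta/3$ and $2\gamma M\nu\le\beta/2$, and let $k_0\ge N_0(\gamma,\rho)$. Pair the sampled plans, and merge each pair by Lemma 4 with $N=Mk$. Repeat this for $\nu$ rounds, until one plan is left. All plans that arise open only batches of the sample, of which there are at most $Mk$.

Each round multiplies the average cost by at most $1+13\gamma$, and raises the average of $g(I)$ by at most $2\gamma Mk$. Since $(1+\beta/3)^2\le1+\beta$, the last plan satisfies (18). □

Randomness has been used only to prove existence. For fixed $M$ and $k$, a plan satisfying (18) is found in polynomial time by solving one linear program for each set of at most $Mk$ batches.

## 4 The approximation scheme

Put $\beta=\varepsilon^4/(8\rho)$, and take $k_0$ from Theorem 5. Choose an integer $\Lambda\ge\max\{k_0,4\rho/\varepsilon^2\}$, and set $k=2\Lambda/\varepsilon^2$. These numbers depend only on $\varepsilon$ and $\rho$.

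**Theorem 6** *From an optimal solution of $LP_k$ one can compute, in polynomial time, an integer solution of the residual instance of cost at most $(1+4\varepsilon)z_k+2\varepsilon z^*$.*

*Proof* Let $(\bar x,\bar y)$ be the optimal solution, and let $\bar p_Q$ be its restriction to an interval $Q$.

**(i) Regions and zones.** Scan the sites from left to right, closing a *cell* as soon as the sum of $\bar y$ over it reaches $\Lambda$. This sum is at most $2\Lambda$ for every cell, and at least $\Lambda$ for every cell but the last.

Place a *cut* at every $(1/\varepsilon)$-th boundary between cells. The intervals into which the cuts divide the line are the *regions*. The *zone* of a cut is the union of the two cells next to it. Distinct zones are disjoint. Each cell lies in a zone for at most two of the $1/\varepsilon$ possible offsets, so we can choose the offset such that
$$\sum_{\text{zones }Z}\operatorname{cost}(\bar p_Z)\le2\varepsilon z_k. \tag{19}$$

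Let $Q$ be a region or a zone. Then $\bar y(Q)\le2\Lambda/\varepsilon=\varepsilon k$. The solution of $LP_k$ provides a decomposition
$$\bar p_Q=(1-\delta_Q)p^1_Q+\delta_Qp^2_Q,\qquad p^1_Q\in\operatorname{conv}(X^{\le k}_Q),\quad p^2_Q\in X^{>k}_Q,$$
in which the second term is absent if $\delta_Q=0$. Since $\delta_Q(k+1)\le\bar y(Q)$, we have $\delta_Q\le\varepsilon$.

For each zone $Z$, let $p_Z$ be a cheapest plan in $X^{\le k}_Z$. Its cost is at most $\operatorname{cost}(\bar p_Z)/(1-\varepsilon)$. For each region $Q$, let $p_Q$ be the integer plan that Theorem 5 gives for $p^1_Q$. Then
$$\operatorname{cost}(p_Q)+\delta_Q\operatorname{cost}(p^2_Q)\le\frac{1+\beta}{1-\varepsilon}\operatorname{cost}(\bar p_Q). \tag{20}$$

**(ii) Batches and windows.** For a region $Q$, let $p^\circ_Q$ be the restriction of $(x^\circ,y^\circ)$, and define
$$\hat p_Q=(1-\varepsilon)\big[(1-\delta_Q)p_Q+\delta_Qp^2_Q\big]+\varepsilon p^\circ_Q.$$
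We also write this as $\hat p_Q=\theta_Qp_Q+(1-\theta_Q)p^+_Q$. Here $\theta_Q=(1-\varepsilon)(1-\delta_Q)$, and $p^+_Q$ is a convex combination of $p^2_Q$ and $p^\circ_Q$.

On every interval, the trace $\hat g_Q$ of $\hat p_Q$ exceeds that of $(1-\varepsilon)\bar p_Q+\varepsilon p^\circ_Q$ by at most $\beta k$. The latter plans are the restrictions of one fractional solution. So Observation 3 gives
$$\sum_{Q:\,Q\cap I\ne\emptyset}\hat g_Q(I)\le\beta k\cdot\big|\{\text{regions meeting } I\}\big|. \tag{21}$$

Let $(\hat x,\hat y)$ be the vector obtained by putting the plans $\hat p_Q$ together. By (10), $\hat y_t\le1-\varepsilon^2$. Set $y'_t=1$ if batch $t$ is open in some $p_Q$ or $p_Z$, and set $y'_t=\hat y_t+\varepsilon^2\bar y_t$ otherwise. Then $\hat y+\varepsilon^2\bar y\le y'\le1$. Round $y'$ to an integer vector $y$ by Observation 2.

Each demand $j$, with home in a region $Q$, is split into pieces in proportion to the probabilities of the outcomes of the following experiment. To draw a site from a plan means to choose $t$ with probability $x_{tj}/d_j$.

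1. Draw $t$ from $p_Q$.
2. With probability $\theta_Q$ put $\hat t=t$. Otherwise draw $\hat t$ from $p^+_Q$.
3. If $\tau_j$ lies in a zone $Z$, draw $t'$ from $p_Z$. Otherwise put $t'=t$.

The window is the smallest interval that contains $\tau_j,t,\hat t$ and $t'$. Note that $\hat t$ is distributed according to $\hat p_Q$.

**(iii) Feasibility.** We check the condition of Observation 1 on an interval $I$. A piece with window inside $I$ has $\tau_j,t,\hat t,t'\in I$.

If $I$ lies in a region $Q$, the amount of these pieces is at most the amount that $p_Q$ serves from $I$. This is at most $\operatorname{cap}_y(I)$. If $I$ lies in a zone $Z$, the same argument applies with $p_Z$.

Otherwise $I$ crosses $\kappa\ge1$ cuts and lies in none of their zones. For each of these cuts, $I$ extends beyond the zone on at least one side. It thus contains a whole cell of that zone which is not the last cell of the line. Hence $\bar y(I)\ge\kappa\Lambda$, and
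$$\operatorname{cap}_y(I)\ge\operatorname{cap}_{\hat y}(I)+\frac{\varepsilon^2\kappa\Lambda}{\rho}-2\ge\operatorname{cap}_{\hat y}(I)+\frac{\varepsilon^2\kappa\Lambda}{2\rho}.$$
On the other hand, $I$ meets $\kappa+1\le2\kappa$ regions. By (21), the pieces with windows inside $I$ have amount at most
$$\sum_{Q:\,Q\cap I\ne\emptyset}\ \sum_{j\in D_Q}\sum_{t\in I}\hat x_{tj}=\operatorname{cap}_{\hat y}(I)+\sum_{Q:\,Q\cap I\ne\emptyset}\hat g_Q(I)\le\operatorname{cap}_{\hat y}(I)+2\kappa\beta k.$$
Since $2\beta k=\varepsilon^2\Lambda/(2\rho)$, the condition holds. The algorithm returns $y$ together with an optimal solution of the transportation problem for $y$.

**(iv) Cost.** By (9) and the choice of $\tau_j$, a piece has unit price $\max\{c_{tj},c_{\hat tj},c_{t'j}\}$. This is at most the sum of the unit costs at the sites actually drawn in steps 1–3. Moreover, if $p_Q$ does not open a batch $t\in Q$, then $\hat y_t$ is $1-\theta_Q$ times the value of $y_t$ in $p^+_Q$. The total cost is therefore at most
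$$\sum_Q\Big[\operatorname{cost}(p_Q)+(1-\theta_Q)\operatorname{cost}(p^+_Q)\Big]+\sum_Z\operatorname{cost}(p_Z)+\varepsilon^2q\bar y.$$
Now $(1-\theta_Q)\operatorname{cost}(p^+_Q)\le\delta_Q\operatorname{cost}(p^2_Q)+\varepsilon\operatorname{cost}(p^\circ_Q)$. By (10), (19) and (20), the total is at most
$$\Big(\frac{1+\beta+2\varepsilon}{1-\varepsilon}+\varepsilon^2\Big)z_k+2\varepsilon z^*\le(1+4\varepsilon)z_k+2\varepsilon z^*,$$
where the last inequality uses $\varepsilon\le1/5$. □

The main result follows.

**Theorem 7** *For fixed $\rho$ and $\varepsilon$, the linear program $LP_k$ has polynomial size, and*
$$(1-6\varepsilon)z^*\le q(P)+z_k\le(1+3\varepsilon)z^*.$$
*A solution of $LINE$ of cost at most $(1+12\varepsilon)z^*$ can be computed in deterministic polynomial time.*

*Proof* The upper bound on $q(P)+z_k$ is (12). Add the batches of $P$ to the solution of Theorem 6. The cost $z$ of the result satisfies
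$$z^*\le z\le(1+4\varepsilon)\big(q(P)+z_k\big)+2\varepsilon z^*.$$
This gives the lower bound. With (12) it also gives $z\le(1+9\varepsilon+12\varepsilon^2)z^*\le(1+12\varepsilon)z^*$. □

Combining Theorem 7 with Lemma 1, and rescaling $\varepsilon$, we obtain the result for lot-sizing.

**Corollary 8** *Problem $FAM$, with constant batch size, nonnegative set-up and storage costs and arbitrary bounds $v_t$, has a polynomial-time approximation scheme. For every fixed $\varepsilon>0$, one can also construct in polynomial time a linear program whose value is within a factor $1\pm\varepsilon$ of the optimum.*

## 5 The backlogging case and varying batch sizes

Let $r^i_t\ge0$ be the backlog of item $i$ at the end of period $t$, with $r^i_0=0$, and let $b^i_t$ be its unit cost. Problem $FAM\text{-}B$ is obtained by adding $\sum_{i,t}b^i_tr^i_t$ to (1) and replacing (2) by
$$s^i_{t-1}-r^i_{t-1}+x^i_t=d^i_t+s^i_t-r^i_t\quad\text{for all } i,t.$$

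**Theorem 9** *If all $q_t$, $h^i_t$ and $b^i_t$ are nonnegative, the conclusions of Corollary 8 hold for $FAM\text{-}B$, whether or not backlog is allowed at the end of the horizon.*

*Proof* In the facility location form, demand $j=(i,l)$ has unit cost $h^i_t+\dots+h^i_{l-1}$ in a period $t\le l$. It has unit cost $b^i_l+\dots+b^i_{t-1}$ in a period $t>l$. If final backlog is allowed, add a period $T+1$ with enough batches of zero cost to cover all demand. These costs are unimodal, which is the only property of them needed in Lemma 1. So Theorem 7 applies. □

Lemma 1 is the only place where the batch sizes must be equal. If the bounds $v_t$ are polynomial, the lemma is not needed, since every possible batch can be given its own site.

**Corollary 10** *Suppose that the costs are nonnegative, that the batch sizes $C_t$ depend on the period with $\max_tC_t/\min_tC_t$ bounded by a constant, and that the $v_t$ are polynomially bounded. Then the conclusions of Corollary 8 hold, with or without backlogging.*

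This includes the traditional case of one set-up per period. Delivery windows and limited shelf lives are covered as well, because infinite costs outside an interval preserve (9).

## 6 Further remarks

The nonspeculative condition cannot be dropped. Suppose that arbitrary nonnegative unit production costs are allowed. Take $C=m$, $q_t=1$, no storage costs, and one unit of demand for each item in the last period. Regard the periods as subsets of the items, and let an item be free to produce in the periods that contain it and prohibitively expensive elsewhere. This is the familiar encoding of set cover, which has no constant-factor approximation unless P = NP [9]. So of the two conditions in [3], the first is what makes near-optimal solutions attainable, while the second matters only for closing the last factor $1+\varepsilon$.

The value of $k$ given by our proof is very large, and we make no claim that the scheme is practical. It would be interesting to know how strong the disjunctions (11) are for small $k$, and whether a running time of the form $f(\varepsilon)$ times a fixed polynomial is possible.

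Finally, we have not obtained a polynomial-time scheme when the ratio of the batch sizes is unbounded. The rounding relies on a bounded number of batches supplying enough spare capacity to absorb the error in a trace, and this fails when a region contains batches of very different sizes.
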